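\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\Limsup}{Limsup}
\DeclareMathOperator*{\Liminf}{Liminf}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\hT}{\widehat\Theta}

\title{Almost Sure Cluster Sets of Fr\'echet Sample Means\\ in Separable Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong law for Fr\'echet means places the Kuratowski outer limit of the
sample mean sets inside the theoretical mean set. We study which part of the
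theoretical mean is reached. In every separable metric space, under the moment
condition needed to define the mean, we show that almost surely every
subsequential limit of the sample mean sets has dimension at most two, where
points are identified with their loss functions. The inner limit is empty or
has dimension zero. In complete spaces, a series test identifies exactly the
sets that are approached along a subsequence. We then prove that the outer
limit equals the theoretical mean if the latter lies in the support, the sample
means exist, and the empirical excess risk of each theoretical mean is
$o_\p(\sqrt{\log\log n/n})$. This rate is sharp for bounded metrics. For
finite spaces, such as spaces of graphs, we list the sets that occur infinitely
often as the sample mean, and find that dimension two is attained. The
dimension bounds and the series test also hold for restricted means.
\end{abstract}

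\section{Introduction}\label{sec:intro}
An average in a metric space need not be a single point. Following
\citet{Frechet1948}, the mean of order $r$ of a random variable $X$ is the set
$\Theta$ of minimizers of $x\mapsto\E[d(x,X)^r]$, and the sample mean $\hT_n$ is
the set of minimizers of the corresponding empirical average. For graphs, and
for distributions with symmetries, both sets can be large. A law of large
numbers for such means is therefore a statement about a sequence of random sets.

The first such laws are due to \citet{Ziezold1977} and \citet{Sverdrup1981}. Our
starting point is Theorem 1 of \citet{Ginestet2012}. It states that, in a
bounded separable metric space and for every $r\ge1$, the sample variance is
strongly consistent and
\begin{equation}\label{eq:known}
  \Limsup_{n\to\infty}\hT_n\subseteq\Theta\quad\text{a.s.},
\end{equation}
where $\Limsup$ is the Kuratowski outer limit. \citet{Schotz2022} and
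\citet{Evans2024} replaced boundedness by a moment of order $r-1$, and
\citet{Park2023} allowed random domains. Convergence in the one-sided Hausdorff
distance is known in proper spaces \citep{Bhattacharya2003,Schotz2022}, and in
the infinite-dimensional spaces that admit a weak convergence in the sense of
\citet{Jaffe2024}. These theorems exclude limit points outside $\Theta$. They do
not say which points of $\Theta$ are limit points, or which of them can be
approached at the same time.

Less is known about these two questions. \citet{Evans2024} gave a sufficient
condition for two-sided convergence. They also showed that, in a finite space,
two-sided convergence forces all the means to be at the same distance from
almost every observation. The closest precedent for the present paper is an
example of \citet[Appendix A.2]{Schotz2022}. For the median of a vector of
independent fair bits under the $\ell^1$ metric, he used P\'olya's recurrence
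theorem to show that \eqref{eq:known} is strict when there are at least three
coordinates. \citet{Blanchard2025} recover all of $\Theta$, but they do so by
replacing $\hT_n$ with a set of near-minimizers.

Here, we keep the estimator and strengthen the conclusion. Our main result,
theorem \ref{thm:main}, shows that the threshold in Sch\"otz's example is
universal. In any separable metric space, no subsequence of the sample means
approaches a set of dimension three, in a sense defined below. No compactness,
convexity, curvature or entropy assumption is made. The same theorem extends the
necessary condition of Evans and Jaffe from finite to separable spaces, and
replaces \eqref{eq:known} by an identity with an explicit deterministic set.
Theorem \ref{thm:equality} gives a condition, with a sharp rate, under which
this set is all of $\Theta$. Theorem \ref{thm:finite} settles both questions in
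algebraic terms, for every distribution on every finite metric space.

We begin with two examples on graphs. Section \ref{sec:sequences} introduces
cluster sets and two general tools, and section \ref{sec:main} proves the main
theorem. Sections \ref{sec:equality} and \ref{sec:finite} treat equality in
\eqref{eq:known} and finite spaces. Restricted means are considered in section
\ref{sec:restricted}.

\section{Motivating Examples: Recurrent Graph Means}\label{sec:motivation}
Consider the $64$ simple graphs on four labelled vertices, with the Hamming
distance, which counts the edges present in exactly one of two graphs. Take
$r=1$, and let $X$ be uniform on the graphs with three edges. Each of the six
possible edges has probability $1/2$, so every graph is at expected distance $3$
from $X$, and $\Theta$ is the whole space.

A sample mean is found by a majority vote on each edge, with ties resolved in
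all possible ways. The six vote margins form a centred random walk that spans
the hyperplane of vectors with sum zero. The complete graph is a sample mean
only if no margin is negative, and hence only if all are zero. A
five-dimensional walk is transient, so this happens finitely often. The same
holds for the empty graph. Any other graph corresponds to a non-empty open cone
in the hyperplane, which is visited infinitely often, by the central limit
theorem and the Hewitt--Savage law. The outer limit thus contains exactly $62$
of the $64$ means.

Now take $r=2$, and let $X$ be uniform on all graphs over any fixed finite
vertex set. By symmetry, $\Theta$ is again the whole space. We will see in
corollary \ref{cor:hamming} that every set of one, two or three graphs is equal
to $\hT_n$ infinitely often, so that \eqref{eq:known} is an equality. Yet, from
some time on, $\hT_n$ never has four elements, however many vertices there are.

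\section{Sequences of Fr\'echet Sample Mean Sets}\label{sec:sequences}
\subsection{Theoretical and Sample Means}
Throughout, $(\cX,d)$ is a separable metric space with open balls
$B(x,\epsilon)$, and $r\ge1$ is fixed. The variables $X_1,X_2,\ldots$ are
independent and identically distributed (iid) on a complete probability space,
with Borel law $\mu$. The support of $\mu$ is denoted by $W$; by separability,
$\mu(W)=1$. We fix $o\in\cX$ and always assume that
\begin{equation}\label{eq:moment}
  \int d(o,y)^{r-1}\,d\mu(y)<\infty .
\end{equation}
This is automatic if $d$ is bounded or if $r=1$.

The \emph{profile} of a point $x$ is the function $f_x(y):=d(x,y)^r-d(o,y)^r$.
If $x$ and $x'$ are within distance $R$ of $o$, the mean value theorem gives
\begin{equation}\label{eq:lip}
  |f_x(y)-f_{x'}(y)|\le r\big(R+d(o,y)\big)^{r-1}d(x,x').
\end{equation}
Since $f_o=0$, the map $x\mapsto f_x$ takes values in $L^1(\mu)$ and is
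continuous. For a probability measure $\nu$ satisfying \eqref{eq:moment}, put
$F_\nu(x):=\int f_x\,d\nu$. We write $F:=F_\mu$ and
$F_n(x):=n^{-1}\sum_{i\le n}f_x(X_i)$, and define
\[
  \Theta:=\argmin_{x\in\cX}F(x),\qquad \hT_n:=\argmin_{x\in\cX}F_n(x).
\]
Either set may be empty. When the moment of order $r$ is finite, these are the
usual mean sets, and the theoretical and sample variances are
$\sigma:=\inf F+\E[d(o,X_1)^r]$ and
$\widehat\sigma_n:=\inf F_n+n^{-1}\sum_{i\le n}d(o,X_i)^r$.

The next lemma collects standard facts. The use of Rao's theorem follows
\citet{Ginestet2012}, and the centring of the loss follows \citet{Schotz2022}.

\begin{lem}\label{lem:uniform}
Let $\nu$ satisfy \eqref{eq:moment}, and let $\nu_n$ be the empirical measures of
an iid sequence with law $\nu$. There is a constant $\rho$ such that, almost
surely:
\begin{enumerate}
\item[(a)] $F_{\nu_n}\to F_\nu$ uniformly on bounded sets;
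\item[(b)] for all large $n$, both $F_\nu(x)$ and $F_{\nu_n}(x)$ are at least
$d(o,x)/4$ for every $x\notin B(o,\rho)$;
\item[(c)] $\inf_CF_{\nu_n}\to\inf_CF_\nu$ for every non-empty $C\subseteq\cX$.
\end{enumerate}
\end{lem}
\begin{proof}
\citet{Rao1962} proved that, on a separable metric space,
$\int f\,d\nu_n\to\int f\,d\nu$ uniformly over an equicontinuous class with a
continuous envelope $G$, provided that $\nu_n\to\nu$ weakly and
$\int G\,d\nu_n\to\int G\,d\nu<\infty$. Both provisos hold a.s.\ for empirical
measures and integrable $G$. The class $\{f_x:d(o,x)\le R\}$ is equicontinuous
at every point, and has envelope $rR(R+d(o,\cdot))^{r-1}$ by \eqref{eq:lip}.
Taking $R=1,2,\ldots$ gives (a).

Put $t=d(o,x)$ and $s=d(o,y)$, so that $f_x(y)\ge|t-s|^r-s^r$. Let $R\ge1$ and
$t\ge4R$. By convexity, $f_x(y)\ge-rs^{r-1}t$ if $s>R$, whereas
$f_x(y)\ge(t-R)^r-R^r\ge rt/2$ if $s\le R$. Hence
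\[
  F_\nu(x)\ge rt\Big(\tfrac12\,\nu[s\le R]-\int_{s>R}s^{r-1}\,d\nu\Big),
\]
and likewise for $\nu_n$. Choose $R$ so that the bracket exceeds $1/4$. The
strong law of large numbers then gives (b), with $\rho=4R$. Finally, fix
$x_0\in C$. The values $F_{\nu_n}(x_0)$ are bounded, so by (b) the infima in (c)
may, for large $n$, be taken over one bounded subset of $C$. Thus (c) follows
from (a).
\end{proof}

\subsection{Cluster Sets and Their Dimension}
With the convention $d(x,\varnothing)=\infty$, the Kuratowski outer and inner
limits are
\[
  \Limsup\hT_n:=\big\{x:\liminf_n d(x,\hT_n)=0\big\},\qquad
  \Liminf\hT_n:=\big\{x:\lim_n d(x,\hT_n)=0\big\}.
\]
Different points of the outer limit may be approached at different times. The
following notion records which points are approached together.

\begin{dfn}
A non-empty set $A\subseteq\cX$ is a \emph{cluster set} of $(\hT_n)$ if there
are $n_1<n_2<\cdots$ such that $d(a,\hT_{n_j})\to0$ for every $a\in A$.
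\end{dfn}

The subsequence may depend on the whole sample path. The outer limit is the
union of the cluster sets, and every non-empty Kuratowski limit of a subsequence
is a cluster set. A non-empty set is a cluster set if and only if all its
non-empty finite subsets are. This follows by a diagonal argument over a
countable dense subset, because distance functions are $1$-Lipschitz.

\begin{dfn}
The \emph{dimension} $\dim A$ of a non-empty set $A\subseteq\cX$ is the dimension
of the affine hull of $\{f_a:a\in A\}$ in $L^1(\mu)$.
\end{dfn}

This does not depend on $o$. Since profiles are continuous, $\dim A=0$ means
that $d(a,y)=d(a',y)$ for all $a,a'\in A$ and all $y\in W$. In particular, a set
of dimension zero that meets $W$ is a singleton. For an illustration, let $\cX$
be a subset of a Hilbert space, let $r=2$, and suppose that $W$ lies in no closed
affine hyperplane. For $\theta,\theta'\in\Theta$ we have
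$f_\theta(y)-f_{\theta'}(y)=-2\langle\theta-\theta',y-\E X_1\rangle$. Thus, on
subsets of $\Theta$, our dimension is the ordinary affine dimension.

\subsection{A Series Test for Symmetric Events}
Call a sequence of events $E_n$ \emph{symmetric} if
$E_n=\{(X_1,\ldots,X_n)\in\Gamma_n\}$, where $\Gamma_n\subseteq\cX^n$ is
invariant under permutations of the coordinates and measurable for the
completion of $\mu^{\otimes n}$. By the Hewitt--Savage law, such events occur
infinitely often (i.o.) with probability zero or one. The next lemma decides
which. Tests over dyadic blocks are classical for random walks
\citep[see][]{Kesten1970}, and the covariance bound in the proof is of the kind
known for partial sums \citep{Dembo2001}.

\begin{lem}\label{lem:test}
Let $(E_n)$ be symmetric, and let $p_k$ be the probability of
$G_k:=\bigcup_{2^k\le n<2^{k+1}}E_n$. Then $\p[E_n\text{ i.o.}]$ equals $1$ if
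$\sum_kp_k=\infty$, and equals $0$ otherwise.
\end{lem}
\begin{proof}
The convergent case is the Borel--Cantelli lemma. Suppose that the series
diverges, and let $k<l$. Split the first $2^l$ observations into $q=2^{l-k-1}$
consecutive blocks of length $2^{k+1}$. The indicator of $G_k$ is a function of
the first block. Let $Z_1,\ldots,Z_q$ be the values of this function on the $q$
blocks; they are iid. Since $G_l$ is invariant under permutations of the first
$2^l$ observations, every $Z_i$ has the same covariance with $1_{G_l}$. Hence
\[
  \operatorname{Cov}(1_{G_k},1_{G_l})
  =\operatorname{Cov}\Big(\frac1q\sum_{i=1}^qZ_i,\,1_{G_l}\Big)
  \le\sqrt{\frac{p_kp_l}{q}}\le2^{-(l-k-1)/2}\,\frac{p_k+p_l}2 .
\]
Put $J_K=\sum_{k\le K}1_{G_k}$. Summing the geometric series gives
$\operatorname{Var}J_K\le8\,\E J_K$. By Chebyshev's inequality,
$\p[J_K\le\E J_K/2]\le32/\E J_K\to0$. As $J_K$ is non-decreasing, it tends to
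infinity a.s.
\end{proof}

\section{Almost Sure Cluster Sets of the Fr\'echet Sample Mean}\label{sec:main}
We can now state the main result. For a finite set $A$ and $\epsilon>0$, write
\[
  \Sigma(A,\epsilon):=\sum_{k=0}^\infty
  \p\Big[\max_{a\in A}d(a,\hT_n)<\epsilon\ \text{ for some }2^k\le n<2^{k+1}\Big].
\]

\begin{thm}\label{thm:main}
Let $(\cX,d)$ be a separable metric space, let $r\ge1$, and assume
\eqref{eq:moment}. Outside a single null set, $\inf F_n\to\inf F$ and the
following hold.
\begin{enumerate}
\item[(i)] Every cluster set $A$ of $(\hT_n)$ satisfies $A\subseteq\Theta$ and
$\dim A\le2$.
\item[(ii)] The set $\Liminf\hT_n$ is empty or has dimension zero.
\item[(iii)] Suppose that $\cX$ is complete, or more generally a Borel subset of
its completion. A non-empty finite set $A$ is a cluster set if and only if
$\Sigma(A,\epsilon)=\infty$ for every $\epsilon>0$. In particular, the family of
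cluster sets is deterministic, and
\[
  \Limsup_{n\to\infty}\hT_n=L:=\big\{\theta\in\Theta:
  \Sigma(\{\theta\},\epsilon)=\infty\text{ for every }\epsilon>0\big\}.
\]
\end{enumerate}
\end{thm}

The convergence of the infima and the inclusion $A\subseteq\Theta$ are the known
strong law, which contains Theorem 1 of \citet{Ginestet2012}. The extra
hypothesis in (iii) serves only to make the events measurable. The bound in (i)
is attained, by corollary \ref{cor:hamming} below.

Parts (i) and (ii) rest on a bound for the probability of a tie between several
regions of $\cX$. The minimum of $nF_n$ over a ball is not a sum of independent
variables, and without an entropy condition its distance from the value at the
centre can be much larger than $\sqrt n$. We do know, however, how this minimum
changes when one observation is added. This is enough for a chain argument of
the kind behind the Littlewood--Offord lemma of \citet{Erdos1945}; see
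\citet{Halasz1977} for sums of vectors, and \citet{Fox2021} for non-linear real
functions.

We use two standard consequences of Stirling's formula. If $N$ is multinomial,
with $s$ trials and a fixed vector $p$ of $k+1$ positive probabilities, then
\begin{equation}\label{eq:upper}
  \max_m\p[N=m]\le C(1+s)^{-k/2}.
\end{equation}
Moreover, for each $K$ there is $c>0$ such that, for all large $s$ and all
integer vectors $m$ with sum $s$ and $\|m-sp\|\le K\sqrt s$,
\begin{equation}\label{eq:lower}
  \p[N=m]\ge c\,s^{-k/2}.
\end{equation}

\begin{lem}\label{lem:tie}
Let $k\ge1$, and let $\theta_0,\ldots,\theta_k\in\Theta$ have affinely
independent profiles. There are $\epsilon>0$ and $C<\infty$ such that, for every
$n$, the set
\[
  \big\{\hT_n\cap B(\theta_j,\epsilon)\ne\varnothing\text{ for }j=0,\ldots,k\big\}
\]
is contained in an event of probability at most $Cn^{-k/2}$.
\end{lem}
\begin{proof}
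\emph{Choice of the balls.} Define $g:\cX\to\R^k$ by
$g_j=f_{\theta_j}-f_{\theta_0}$. Then $\int g\,d\mu=0$, because $F$ takes the
same value at every $\theta_j$. If $\langle\lambda,g\rangle$ is constant on $W$,
the constant is therefore zero, and affine independence forces $\lambda=0$. So
$g(W)$ lies in no affine hyperplane, and we can choose $y_0,\ldots,y_k\in W$
with $g(y_0),\ldots,g(y_k)$ affinely independent. The matrix $T$ with columns
$g(y_l)-g(y_0)$, $1\le l\le k$, is invertible. Fix $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
  \|Tz\|_\infty\ge5\kappa\|z\|_1\qquad\text{for all }z\in\R^k .
\end{equation}
Put $B_j=B(\theta_j,\epsilon)$ and $U_l=B(y_l,\epsilon)$. We take $\epsilon$ so
small that $U_0,\ldots,U_k$ are disjoint and, for all $j$ and $l$,
\begin{equation}\label{eq:close}
  |d(x,y)^r-d(\theta_j,y_l)^r|\le\kappa
  \qquad\text{whenever }x\in B_j,\ y\in U_l .
\end{equation}
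Each $U_l$ has positive measure, since $y_l\in W$.

\emph{Adding one observation.} For a finite multiset $\mathbf s$ of points, let
\[
  M_j(\mathbf s):=\inf_{x\in B_j}\sum_{y\in\mathbf s}d(x,y)^r,\qquad
  D(\mathbf s):=\big(M_j(\mathbf s)-M_0(\mathbf s)\big)_{j=1}^k .
\]
These are Borel functions of the points, as the infima may be taken over
countable dense subsets. If $\hT_n$ meets every $B_j$, then $D$ vanishes at the
sample. By \eqref{eq:close}, adding a point of $U_l$ to any multiset changes
$M_j$ by $d(\theta_j,y_l)^r$, up to an error of at most $\kappa$. It therefore
changes $D$ by $g(y_l)$, up to an error of at most $2\kappa$ in each coordinate.

\emph{A representation of the sample.} Let $U_*$ be the complement of
$\bigcup_lU_l$. For each cell $U$ of positive measure among
$U_0,\ldots,U_k,U_*$, take an infinite iid list with law $\mu(\cdot\mid U)$. Take
also multinomial counts $(N_0,\ldots,N_k,N_*)$, with $n$ trials and the cell
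probabilities. All these objects are taken independent. Selecting from each list
an initial segment, of length given by its count, produces a multiset with the
law of the unordered sample.

Condition on the lists and on $N_*$, and put $s=n-N_*$. The multiset is now a
function $\mathbf s(m)$ of the value $m$ of $(N_0,\ldots,N_k)$. This vector is
multinomial, with $s$ trials and fixed positive probabilities.

\emph{Injectivity.} Let $m\ne m'$ be two possible values, and put
$z=(m'_l-m_l)_{l=1}^k$. As $m$ and $m'$ have the same sum, $z\ne0$ and
$m_0'-m_0=-\sum_lz_l$. We can pass from $\mathbf s(m)$ to $\mathbf s(m')$ by
adding or removing $|m_l'-m_l|$ points of $U_l$ for each $l=0,\ldots,k$. This
takes at most $2\|z\|_1$ steps, so
\[
  \big\|D(\mathbf s(m'))-D(\mathbf s(m))-Tz\big\|_\infty\le4\kappa\|z\|_1 .
\]
By \eqref{eq:kappa}, $D(\mathbf s(m'))\ne D(\mathbf s(m))$. Hence $D$ vanishes
for at most one value of $m$, and \eqref{eq:upper} yields
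\[
  \p[D(X_1,\ldots,X_n)=0]\le C\,\E\big[(1+n-N_*)^{-k/2}\big].
\]
Finally, $n-N_*$ is binomial with a fixed positive success probability. It falls
below half its mean with exponentially small probability, so the right-hand side
is $O(n^{-k/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of lemma \ref{lem:uniform} for $\nu=\mu$, where
$\inf F_n\to\inf F$. If $x_j\in\hT_{n_j}$ and $x_j\to x$, then lemma
\ref{lem:uniform}(a) and the continuity of $F$ give
$F(x)=\lim_jF_{n_j}(x_j)=\inf F$. So every cluster set lies in $\Theta$.

Let $\mathcal T_k\subseteq\Theta^{k+1}$ be the set of tuples with affinely
independent profiles. Lemma \ref{lem:tie} assigns to each tuple an open box
$B_0\times\cdots\times B_k$ that contains it. Since $\mathcal T_k$ is a separable
metric space, a countable family of these boxes covers it. This family is
deterministic.

For $k=3$, the bound $Cn^{-3/2}$ is summable. Almost surely, therefore, for each
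box in the family, $\hT_n$ meets all four sides for only finitely many $n$. A
cluster set of dimension at least three would contain a tuple in
$\mathcal T_3$, lying in one of the boxes. Along the corresponding subsequence,
$\hT_n$ would eventually meet all four open sides of that box. This
contradiction proves (i).

For $k=1$, the bound $Cn^{-1/2}$ tends to zero. Almost surely, therefore, there
is no box in the family whose two sides are both met by $\hT_n$ for all large
$n$. Two points of $\Liminf\hT_n$ with different profiles would produce such a
box. This proves (ii).

For (iii), let $U$ be open. The pairs $(y,x)\in\cX^n\times U$ such that $x$ is a
mean of the sample $y$ form a Borel set. Under the hypothesis on $\cX$, its
projection on $\cX^n$ is analytic, and hence universally measurable. Fix a
countable base of $\cX$. For each finite family $\mathcal U$ of basic open sets,
the events
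\[
  E_n(\mathcal U):=\{\hT_n\cap U\ne\varnothing\text{ for all }U\in\mathcal U\}
\]
thus form a symmetric sequence. By lemma \ref{lem:test}, outside one null set
and for all $\mathcal U$, they occur i.o.\ exactly when the associated dyadic
series diverges. Now a finite set $A$ is a cluster set if and only if
$E_n(\mathcal U)$ occurs i.o.\ for every family $\mathcal U=(U_a)_{a\in A}$ of
basic sets with $a\in U_a$. Every ball about $a$ contains a basic neighbourhood
of $a$, and conversely. Divergence for all these families is therefore
equivalent to $\Sigma(A,\epsilon)=\infty$ for all $\epsilon>0$.
\end{proof}

\section{Equality of the Outer Limit and the Theoretical Mean}\label{sec:equality}
We next ask when every mean is reached. For $\theta\in\Theta$, let
\[
  \Delta_n(\theta):=n\big(F_n(\theta)-\inf F_n\big),\qquad
  b_n:=\sqrt{n\log\log n},
\]
and consider the condition
\begin{equation}\label{eq:regret}
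  \Delta_n(\theta)/b_n\to0\quad\text{in probability}.
\end{equation}
If $d$ is bounded, the central limit theorem gives
$\Delta_n(\theta)=n(\sigma-\widehat\sigma_n)+O_\p(\sqrt n)$. In that case,
\eqref{eq:regret} says precisely that
$\widehat\sigma_n-\sigma=o_\p(\sqrt{\log\log n/n})$. A rate for the sample
variance will thus give a lower bound on the outer limit of the sample means.
Recall that $\cX$ is proper if its closed balls are compact.

\begin{thm}\label{thm:equality}
Let $(\cX,d)$ be separable, let $r\ge1$, and assume \eqref{eq:moment}.
\begin{enumerate}
\item[(i)] If $\theta\in\Theta\cap W$ satisfies \eqref{eq:regret}, then a.s., for
every $\epsilon>0$, we have $\hT_n\subseteq B(\theta,\epsilon)$ infinitely often.
\item[(ii)] If every $\theta\in\Theta$ satisfies \eqref{eq:regret}, and a.s.\
$\hT_n\ne\varnothing$ for all large $n$, then
\[
  \Theta\cap W\subseteq\Limsup_{n\to\infty}\hT_n\subseteq\Theta\quad\text{a.s.}
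\]
In particular, the outer limit equals $\Theta$ when $\Theta\subseteq W$.
\item[(iii)] If $\cX$ is proper and every $\theta\in\Theta$ satisfies
\eqref{eq:regret}, then $\{f_x:x\in L\}$ and $\{f_x:x\in\Theta\}$ have the same
closed convex hull in $L^1(\mu)$. Every extreme point of this hull is the
profile of a point of $L$.
\end{enumerate}
\end{thm}

The proof uses a change of measure, as in the classical lower bound of the law
of the iterated logarithm. We contaminate $\mu$ by a distribution that favours
$\theta$. The contamination is large enough to overcome $\Delta_n(\theta)$, but
small enough for the series in lemma \ref{lem:test} to diverge.

\begin{lem}\label{lem:tilt}
Let $\theta\in\Theta$ satisfy \eqref{eq:regret}. Let $\nu$ be a probability
measure with a bounded density $h$ with respect to $\mu$, and let $C$ be a
non-empty set with $\inf_CF_\nu>F_\nu(\theta)$. Then, a.s.,
$\inf_CF_n>F_n(\theta)$ infinitely often.
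\end{lem}
\begin{proof}
The events $E_n=\{\inf_CF_n>F_n(\theta)\}$ form a symmetric sequence, since $C$
is separable. Put
\[
  2\eta=\inf_CF_\nu-F_\nu(\theta),\qquad \chi=\int(h-1)^2\,d\mu,\qquad
  t_n=\frac{b_n}{n\sqrt{1+\chi}} .
\]
For large $n$, let $Q_n$ be the law of $n$ iid draws from $(1-t_n)\mu+t_n\nu$.
Up to order, such a sample consists of the first $N$ terms of an iid
$\nu$-sequence and the first $n-N$ terms of an iid $\mu$-sequence. Here $N$ is
binomial with parameters $(n,t_n)$, and the three objects are independent.
Splitting the sum accordingly, we obtain
\[
  n\big(\inf_CF_n-F_n(\theta)\big)\ge
  N\big(\inf_CF_{\nu_N}-F_{\nu_N}(\theta)\big)-\Delta_{n-N}(\theta),
\]
where the last term is computed from the $\mu$-sequence. As $nt_n\to\infty$, we
have $N/(nt_n)\to1$ in probability. By lemma \ref{lem:uniform}(c), the first
term on the right exceeds $\eta nt_n$ with probability tending to one. For the
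second, independence and \eqref{eq:regret} give, for each $\delta>0$,
\[
  \p[\Delta_{n-N}(\theta)>\delta b_n]\le\p[N>n/2]
  +\max_{n/2\le m\le n}\p[\Delta_m(\theta)>\delta b_m]\to0 .
\]
Since $nt_n$ is a constant multiple of $b_n$, it follows that $Q_n(E_n)\to1$.

The density of $Q_n$ with respect to $\mu^{\otimes n}$ has second moment
$(1+t_n^2\chi)^n\le\log n$. By the Cauchy--Schwarz inequality,
$Q_n(E_n)^2\le\p[E_n]\log n$. Hence $\p[E_{2^k}]\ge1/(2k)$ for large $k$, and
lemma \ref{lem:test} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equality}]
For (i), it suffices to treat rational $\epsilon$ for which
$C=\cX\setminus B(\theta,\epsilon)$ is non-empty. Let $\nu$ be $\mu$ conditioned
on $B(\theta,\epsilon/3)$. For $x\in C$,
\[
  F_\nu(x)-F_\nu(\theta)\ge(2\epsilon/3)^r-(\epsilon/3)^r>0 .
\]
By lemma \ref{lem:tilt}, $\hT_n$ misses $C$ infinitely often. For (ii), apply
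(i) to a countable dense subset of $\Theta\cap W$, and use the fact that outer
limits are closed.

In (iii), lemma \ref{lem:uniform}(b) and properness show that $\Theta$ and $L$
are compact and non-empty, and that $\hT_n$ is eventually a non-empty subset of
a fixed compact ball. Let $\nu$ have a bounded density, and let
$\theta\in\Theta$ and $\eta>0$. By lemma \ref{lem:tilt}, $\hT_n$ misses
$\{F_\nu\ge F_\nu(\theta)+\eta\}$ infinitely often. By compactness, some $x\in L$
satisfies $F_\nu(x)\le F_\nu(\theta)+\eta$. Thus
$\min_LF_\nu=\min_\Theta F_\nu$.

Given $u\in L^\infty(\mu)$, apply this with a density proportional to
$u+\|u\|_\infty+1$. As $F$ is constant on $\Theta$, the functional
$x\mapsto\int uf_x\,d\mu$ has the same minimum over $L$ as over $\Theta$. The two
closed convex hulls then agree, by the Hahn--Banach theorem. The last assertion
is Milman's theorem: a compact subset of a Banach space contains the extreme
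points of its closed convex hull.
\end{proof}

Condition \eqref{eq:regret} holds under the hypotheses that
\citet{Blanchard2025} use for relaxed means, for which $b_n/n$ is also the
critical scale. Write $\mathcal N(K,\epsilon)$ for the covering number of $K$.

\begin{cor}\label{cor:dudley}
Let $\cX$ be proper, with
$\int_0^1\sqrt{\log\mathcal N(K,\epsilon)}\,d\epsilon<\infty$ for every closed
ball $K$, and let $\E[d(o,X_1)^{2r-2}]<\infty$. Then \eqref{eq:regret} holds for
every $\theta\in\Theta$, and $\Theta\cap W\subseteq L$. If $\mu$ has full
support, then $\Limsup\hT_n=\Theta$ a.s.
\end{cor}
\begin{proof}
By lemma \ref{lem:uniform}(b), a closed ball $K$ about $o$ contains $\Theta$ and,
eventually, the non-empty sets $\hT_n$. From then on,
$\Delta_n(\theta)\le2n\sup_K|F_n-F|$. The theorem of \citet{Jain1975} states
that, under the entropy condition, a square-integrable random function on $K$
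with a square-integrable Lipschitz constant satisfies the central limit theorem
in $C(K)$. By \eqref{eq:lip}, it applies to $x\mapsto f_x(X_1)$. Hence
$\Delta_n(\theta)=O_\p(\sqrt n)$.
\end{proof}

This covers finite spaces, closed subsets of finite-dimensional normed spaces,
and complete connected Riemannian manifolds. The first example of section
\ref{sec:motivation} shows that means outside the support can be missed. The
next two examples show that means inside the support can be missed if the rate
or the moment condition is weakened.

\begin{exa}[The rate is sharp]\label{exa:rate}
We construct a bounded countable space, with $r=1$, and an atom $\theta\in\Theta$
such that $\Delta_n(\theta)=O_\p(b_n)$ and yet $\theta\notin L$.

Let $Y=\N\times\{-1,1\}$, and let $A$ be the set of finitely supported sequences
with values in $\{-1,0,1\}$. On the disjoint union $\cX=\{\theta\}\cup Y\cup A$,
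set, for $a\in A$ and $(j,s)\in Y$,
\[
  d(\theta,a)=1,\qquad d(\theta,(j,s))=\tfrac32,\qquad
  d(a,(j,s))=\tfrac14(5-sa_j).
\]
All other distances between distinct points are $2$. Since the non-zero
distances lie in $[1,2]$, this is a complete metric. They are multiples of
$1/4$, so sample means always exist. Let $\mu\{\theta\}=1/5$ and
$\mu\{(j,s)\}=p_j/2$, where $0<p_j\le1/2$, $\sum_jp_j=4/5$, and
\[
  p_j=\frac{K^2}{j^2(\log j)^2\log\log j}\quad\text{for all large }j,
  \qquad K=20 .
\]
The expected distance to $X_1$ is $6/5$ from $\theta$ and from each $a\in A$. It
is $19/10-p_j\ge7/5$ from $(j,s)$. Hence $\Theta=\{\theta\}\cup A$.

Let $T_{n,j}$ be the number of occurrences of $(j,1)$ in the first $n$
observations, minus that of $(j,-1)$, and put $R_n=\sum_j|T_{n,j}|$. Then
\begin{equation}\label{eq:example}
  n\big(F_n(\theta)-F_n(a)\big)=Z_n+\tfrac14\sum_ja_jT_{n,j},
\end{equation}
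where $Z_n$ is a centred walk, whose $i$th step is $-1$ if $X_i=\theta$ and $1/4$
otherwise. By lemma \ref{lem:uniform}(c), $\hT_n$ eventually misses $Y$, and
then $\Delta_n(\theta)=\max\{0,Z_n+R_n/4\}$.

We have $\E T_{n,j}^2=np_j$ and $\E|T_{n,j}|\le\min\{\sqrt{np_j},np_j\}$. If
$np_j\ge1$, then $\E T_{n,j}^4\le4(np_j)^2$, and H\"older's inequality gives
$\E|T_{n,j}|\ge\frac12\sqrt{np_j}$. For large $n$, this applies to all
$j\le n^{1/3}$. Since $\sum_{j\le J}\sqrt{p_j}\sim2K\sqrt{\log\log J}$ and
$n\sum_{j>n}p_j\to0$, we get
\[
  (K-o(1))\,b_n\le\E R_n\le(2K+o(1))\,b_n .
\]
In particular, $\Delta_n(\theta)=O_\p(b_n)$.

Now let $m=2^k$ be large. Changing one observation changes $R_m$ by at most $2$,
so the inequality of \citet{McDiarmid1989} gives
$\p[R_m\le Kb_m/2]\le(\log m)^{-K^2/18}$. Choose
$a_j=\operatorname{sign}T_{m,j}$. For $n\ge m$, the right-hand side of
\eqref{eq:example} is $R_m/4+Z_n'$, where
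\[
  Z'_n:=Z_n+\tfrac14\sum_ja_j(T_{n,j}-T_{m,j}).
\]
Setting $Z'_n=Z_n$ for $n\le m$ makes $Z'$ a martingale with increments bounded
by $1$. The maximal Azuma--Hoeffding inequality gives
$\p[\min_{n\le2m}Z'_n\le-Kb_m/8]\le(\log m)^{-K^2/256}$. Outside these two
events, $F_n(a)<F_n(\theta)$ for all $m\le n<2m$. Both bounds are summable in
$k$, so a.s.\ $\theta\in\hT_n$ only finitely often. As $\theta$ is isolated,
$\theta\notin L$.
\end{exa}

\begin{exa}[The moment exponent is sharp for $r=2$]
Fix $1<\alpha<2$ and $1/2<\beta<1/\alpha$, and take an integer $q$ with
$q(1/\alpha-\beta)>1$. Let $\cX=\{x\in\R^{q+1}:|x|\ge1\}$, with the Euclidean
metric. Let $X_i=(Y_i,s_i)$, where $Y_i$ has $q$ iid symmetric $\alpha$-stable
coordinates and $s_i$ is an independent fair sign. The space satisfies the
hypotheses of corollary \ref{cor:dudley}, and all moments of order below
$\alpha$ are finite. Since $\E X_1=0$, the mean $\Theta$ is the unit sphere, and
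$\Theta\cap W$ consists of the poles $(0,\pm1)$.

By stability and the boundedness of stable densities,
$\p[|\sum_{i\le n}Y_i|\le n^\beta]\le Cn^{-q(1/\alpha-\beta)}$, which is
summable. On the other hand, $\sum_{i\le n}s_i=o(n^\beta)$ a.s. For large $n$,
the only sample mean is $\bar X_n/|\bar X_n|$, where $\bar X_n$ is the arithmetic
mean. Its last coordinate tends to zero, so neither pole belongs to $L$.
\end{exa}

\section{Fr\'echet Sample Means in Finite Spaces}\label{sec:finite}
In this section $\cX$ is finite. This includes the graphs on a fixed vertex set,
labelled or not, under any metric. We regard $\mu$ as a vector in $\R^W$. For
$v\in\R^W$, let
\[
  H_v(x):=\sum_{y\in W}v_y\,d(x,y)^r,\qquad A(v):=\argmin_{x\in\Theta}H_v(x).
\]
For a non-empty $A\subseteq\Theta$, let $\Lambda_A$ be the lattice of those
$z\in\Z^W$ for which $H_z$ is constant on $A$, and let $V_A$ be its real span.
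Let $P$ be the convex hull of $\{f_\theta:\theta\in\Theta\}$. This polytope is
counted among its own faces.

\begin{thm}\label{thm:finite}
Let $\cX$ be finite and $r\ge1$. Almost surely, the sets that are equal to
$\hT_n$ for infinitely many $n$ are exactly the non-empty sets
$A\subseteq\Theta$ such that
\begin{equation}\label{eq:conditions}
  \mu\in V_A,\qquad\operatorname{codim}V_A\le2,\qquad
  A=A(v)\text{ for some }v\in V_A .
\end{equation}
The outer limit is their union. If $d^r$ takes rational values, these are exactly
the sets $\{\theta\in\Theta:f_\theta\in Q\}$, where $Q$ is a face of $P$ of
dimension $0$, $1$ or $2$.
\end{thm}

Faces arise in a similar way for convex piecewise linear stochastic programs,
whose sample solution sets are eventually faces of the true solution set
\citep{Shapiro2000}. The link with recurrence is the one found by
\citet{Schotz2022} for the cube.

\begin{proof}
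Let $N_n\in\Z^W$ count the occurrences of each point among the first $n$
observations. As $\cX$ is finite, theorem \ref{thm:main} gives
$\hT_n\subseteq\Theta$ for large $n$, and then $\hT_n=A(N_n)$.

Fix $A$, and put $w=|W|$ and $q=\operatorname{codim}V_A$. Let
$\pi:\R^W\to\R^q$ be a linear surjection with kernel $V_A$, and put
$S_n=\pi(N_n)$. If $A(N_n)=A$, then $N_n\in\Lambda_A$ and $S_n=0$. Suppose that
$\mu\in V_A$. The steps of the walk $S_n$ are then centred and span $\R^q$, so
some $q+1$ of them are affinely independent. Once the counts of the other points
of $W$ are given, at most one value of these $q+1$ counts makes $S_n$ vanish. By
\eqref{eq:upper} and the binomial estimate at the end of the proof of lemma
\ref{lem:tie},
\begin{equation}\label{eq:return}
  \p[S_n=0]\le C(1+n)^{-q/2}.
\end{equation}

\emph{Necessity.} Suppose that $A(N_n)=A$ infinitely often with positive
probability. The third condition holds with $v=N_n$. The first holds because
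$N_n/n\to\mu$ a.s.\ and $V_A$ is closed. The second then follows from
\eqref{eq:return} and the Borel--Cantelli lemma.

\emph{Sufficiency.} Assume \eqref{eq:conditions}. For $v\in V_A$, the function
$H_v$ is constant on $A$. So $O=\{v\in V_A:A(v)=A\}$ is defined in $V_A$ by
strict linear inequalities, and it is a non-empty relatively open cone. It is
invariant under adding multiples of $\mu$, since $H_\mu$ is constant on $\Theta$.
Write $V_A=\R\mu\oplus V^0$, where $V^0$ consists of the vectors in $V_A$ with
sum zero. Then $O$ contains a ball $K$ of the $(w-q-1)$-dimensional space $V^0$,
with $K=\{0\}$ if that space is trivial. For $T=2^k$, consider
\[
  O_T:=\{s\mu+\sqrt T\,u:\ T\le s<2T,\ u\in K\}\subseteq O .
\]
Halving the interval and the ball about their centres gives a subset of $O_T$
whose volume in $V_A$ is a constant multiple of $T^{1+(w-q-1)/2}$. For large $T$,
every cell of the lattice $\Lambda_A$ that meets this subset lies in $O_T$. Hence
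$O_T$ contains at least $cT^{1+(w-q-1)/2}$ points of $\Lambda_A$.

Each such point $z$ has an integer sum $s\in[T,2T)$, and
$\|z-s\mu\|\le C\sqrt s$. By \eqref{eq:lower},
$\p[N_s=z]\ge cT^{-(w-1)/2}$. The number $J$ of times $n\in[T,2T)$ with
$A(N_n)=A$ therefore satisfies $\E J\ge cT^{1-q/2}$. All these times are zeros of
$S_n$. The strong Markov property at the first of them, together with
\eqref{eq:return} and $q\le2$, gives
\[
  \E J\le\p[J\ge1]\sum_{j=0}^{T-1}\p[S_j=0]\le C\,\p[J\ge1]\,T^{1-q/2}\log T .
\]
So $\p[J\ge1]\ge c/k$ for large $k$. By lemma \ref{lem:test}, $A(N_n)=A$
infinitely often, a.s.

\emph{The rational case.} The equations stating that $H_v$ is constant on $A$
now have rational coefficients, so $V_A$ is their full real solution space. It
contains $\mu$, and its codimension is $\dim A$. Moreover,
$H_v(\theta)=\langle v,f_\theta\rangle+H_v(o)$. The sets $A(v)$ are thus exactly
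the sets $\{\theta\in\Theta:f_\theta\in Q\}$ for non-empty faces $Q$ of $P$, and
$v\in V_{A(v)}$ always holds. Since a face is the convex hull of the profiles
that it contains, the corresponding set has the dimension of $Q$.
\end{proof}

For the Hamming distance, the answer reduces to a count. The polynomial
construction below amounts to the known fact that any three vertices of the
Boolean quadric polytope span a face \citep[see][]{Deza1997}.

\begin{cor}\label{cor:hamming}
Let $\cX$ be the space of simple graphs on a finite labelled vertex set, with the
Hamming distance. Let $r\ge2$ be an integer, and let $\mu$ have full support.
Almost surely, the sets that are equal to $\hT_n$ infinitely often are exactly
the subsets of $\Theta$ with one, two or three elements. These have dimension
$0$, $1$ and $2$, respectively.
\end{cor}
\begin{proof}
Code graphs by $x\in\{-1,1\}^m$, with one coordinate for each possible edge, and
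put $\chi_S(x)=\prod_{e\in S}x_e$. Expanding the power gives
\[
  d(x,y)^r=2^{-r}\Big(m-\sum_ex_ey_e\Big)^r=\sum_Sc_S\,\chi_S(x)\chi_S(y).
\]
All contributions to $c_S$ have the sign $(-1)^{|S|}$, and there is at least one
when $|S|\le r$. By orthogonality, $v=\chi_S$ gives $H_v=2^mc_S\chi_S$. Thus every
polynomial of degree at most two is of the form $H_v$.

We claim that any set $\{a,b,c\}$, with repetitions allowed, is the zero set of
a non-negative polynomial of degree at most two. Let $u_e(x)\in\{0,1\}$ indicate
that $x_e$ differs from the majority of $a_e,b_e,c_e$. The coordinates on which
the three graphs do not all agree fall into three classes, according to which
graph is in the minority. Sum the terms $u_e$ over the coordinates on which all
agree, and the terms $(u_e-u_{e'})^2$ over pairs in a common class. If at most
one class is non-empty, this sum has the required zero set. If exactly two are
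non-empty, with representatives $e,e'$, add $u_eu_{e'}$. If all three are
non-empty, with representatives $e,e',e''$, add $(u_e+u_{e'}+u_{e''}-1)^2$. This
proves the claim.

Every non-empty subset of $\Theta$ with at most three elements is therefore of
the form $A(v)$, and corresponds to a face of $P$. Next, take between two and
four distinct graphs. For each of them, some $H_v$ vanishes at the others but not
at that one. Their profiles are hence affinely independent. So a set has
dimension at most two exactly when it has at most three elements, and theorem
\ref{thm:finite} completes the proof.
\end{proof}

\section{Restricted Fr\'echet Sample Means}\label{sec:restricted}
\citet{Sverdrup1981} and \citet{Ginestet2012} also study the mean chosen from
among the observations. The relevant sets are
\[
  \Theta^*:=\argmin_{x\in W}F(x),\qquad
  \hT^*_n:=\argmin_{x\in\{X_1,\ldots,X_n\}}F_n(x).
\]
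Here an added observation changes the set of candidates as well as the
criterion. The main theorem nevertheless remains valid.

\begin{thm}\label{thm:restricted}
Let $(\cX,d)$ be separable, let $r\ge1$, and assume \eqref{eq:moment}. Almost
surely, $\min_{i\le n}F_n(X_i)\to\inf_WF$, and parts (i)--(iii) of theorem
\ref{thm:main} hold with $\hT_n^*$ and $\Theta^*$ in place of $\hT_n$ and
$\Theta$. Part (iii) needs no further hypothesis on $\cX$.
\end{thm}
\begin{proof}
Almost surely, the observations form a dense subset of $W$. Lemma
\ref{lem:uniform}(c) shows that the lower limit of $\min_{i\le n}F_n(X_i)$ is at
least $\inf_WF$. By lemma \ref{lem:uniform}(a), the upper limit is at most
$\inf_iF(X_i)=\inf_WF$. As $W$ is closed, it follows as before that cluster sets
lie in $\Theta^*$. The event that $\hT_n^*$ meets a given open set is Borel, so
the proof of (iii) applies directly. For (i) and (ii), it remains to extend lemma
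\ref{lem:tie}.

Let $\theta_0,\ldots,\theta_k\in\Theta^*$ have affinely independent profiles.
Since $F$ takes the same value at these points, we may choose
$y_0,\ldots,y_k\in W$ as in that lemma. Affine independence of the $g(y_l)$ is an
open condition. We can thus arrange that every $y_l$ which is not isolated in $W$
differs from all the $\theta_j$. After fixing $\kappa$, take $\epsilon$ small
enough that, in addition to the earlier requirements, each $U_l$ either is
disjoint from all the $B_j$ or satisfies $U_l\cap W=\{y_l\}$.

Condition on the lists, whose entries lie in $W$, and on $N_*$. As $m$ ranges
over the count vectors with all entries positive, the set $B'_j$ of sample points
in $B_j$ does not depend on $m$. If some $B'_j$ is empty, then $\hT^*_n$ misses
$B_j$ for every such $m$. Otherwise, define $M_j$ and $D$ using the fixed sets
$B'_j$ in place of $B_j$. The bound \eqref{eq:close} still holds, and so does the
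injectivity of $m\mapsto D(\mathbf s(m))$. Hence at most one such $m$ lets
$\hT_n^*$ meet every $B_j$. The probability that some $N_l$ vanishes is
exponentially small, and the bound $Cn^{-k/2}$ follows.
\end{proof}

\begin{rmk}
Since $\Theta^*\subseteq W$, the inner limit of $\hT_n^*$ has at most one point.
Restricted sample means therefore a.s.\ fail to converge to $\Theta^*$ whenever
the latter has two or more points. In a finite space, $\hT_n^*$ is eventually the
unrestricted sample mean in the space $W$. Corollary \ref{cor:dudley} then gives
$\Limsup\hT^*_n=\Theta^*$ a.s., for every distribution and every order.
\end{rmk}

\section{Conclusion}
The inclusion \eqref{eq:known} leaves open how much of the theoretical mean the
sample means see. We have shown that, along any one subsequence, they see at most
a two-dimensional part of it, whatever the geometry of the space. Over all
subsequences, they see every mean in the support, provided that they exist and
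that the rate condition \eqref{eq:regret} holds. Example \ref{exa:rate} shows
that this rate cannot be improved, even for bounded metrics.

The series test of theorem \ref{thm:main} is exact, but its terms can be hard to
compute. We have decided the test in full for finite spaces, and for means in the
support under \eqref{eq:regret}. For means outside the support of an infinite
space, theorem \ref{thm:equality}(iii) is only a lower bound on $L$, and we leave
open a complete geometric description.

\begin{thebibliography}{99}\small

\bibitem[Bhattacharya and Patrangenaru(2003)]{Bhattacharya2003}
Bhattacharya, R. and Patrangenaru, V. (2003). Large sample theory of intrinsic
and extrinsic sample means on manifolds. I. \emph{Ann. Statist.} 31, 1--29.

\bibitem[Blanchard and Jaffe(2025)]{Blanchard2025}
Blanchard, M. and Jaffe, A.~Q. (2025). Fr\'echet mean set estimation in the
Hausdorff metric, via relaxation. \emph{Bernoulli} 31, 432--456.

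\bibitem[Dembo et~al.(2001)]{Dembo2001}
Dembo, A., Kagan, A. and Shepp, L.~A. (2001). Remarks on the maximum correlation
coefficient. \emph{Bernoulli} 7, 343--350.

\bibitem[Deza and Laurent(1997)]{Deza1997}
Deza, M.~M. and Laurent, M. (1997). \emph{Geometry of Cuts and Metrics}.
Springer, Berlin.

\bibitem[Erd\H{o}s(1945)]{Erdos1945}
Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer.
Math. Soc.} 51, 898--902.

\bibitem[Evans and Jaffe(2024)]{Evans2024}
Evans, S.~N. and Jaffe, A.~Q. (2024). Limit theorems for Fr\'echet mean sets.
\emph{Bernoulli} 30, 419--447.

\bibitem[Fox et~al.(2021)]{Fox2021}
Fox, J., Kwan, M. and Sauermann, L. (2021). Combinatorial anti-concentration
inequalities, with applications. \emph{Math. Proc. Cambridge Philos. Soc.} 171.
arXiv:1905.12142.

\bibitem[Fr\'echet(1948)]{Frechet1948}
Fr\'echet, M. (1948). Les \'el\'ements al\'eatoires de nature quelconque dans un
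espace distanci\'e. \emph{Ann. Inst. H. Poincar\'e} 10, 215--310.

\bibitem[Ginestet(2012)]{Ginestet2012}
Ginestet, C.~E. (2012). Strong consistency of Fr\'echet sample mean sets for
graph-valued random variables. arXiv preprint.

\bibitem[Hal\'asz(1977)]{Halasz1977}
Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial
number theory and probability. \emph{Period. Math. Hungar.} 8, 197--211.

\bibitem[Jaffe(2024)]{Jaffe2024}
Jaffe, A.~Q. (2024). Fr\'echet means in infinite dimensions. arXiv:2410.17214.

\bibitem[Jain and Marcus(1975)]{Jain1975}
Jain, N.~C. and Marcus, M.~B. (1975). Central limit theorems for $C(S)$-valued
random variables. \emph{J. Funct. Anal.} 19, 216--231.

\bibitem[Kesten(1970)]{Kesten1970}
Kesten, H. (1970). The limit points of a normalized random walk. \emph{Ann. Math.
Statist.} 41, 1173--1205.

\bibitem[McDiarmid(1989)]{McDiarmid1989}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in
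Combinatorics}, 148--188. Cambridge University Press.

\bibitem[Park and Jung(2023)]{Park2023}
Park, J. and Jung, S. (2023). Generalized Fr\'echet means with random minimizing
domains and its strong consistency. arXiv:2311.10958.

\bibitem[Rao(1962)]{Rao1962}
Rao, R.~R. (1962). Relations between weak and uniform convergence of measures
with applications. \emph{Ann. Math. Statist.} 33, 659--680.

\bibitem[Sch\"otz(2022)]{Schotz2022}
Sch\"otz, C. (2022). Strong laws of large numbers for generalizations of
Fr\'echet mean sets. \emph{Statistics} 56, 34--52. Revised version:
arXiv:2012.12762.

\bibitem[Shapiro and Homem-de-Mello(2000)]{Shapiro2000}
Shapiro, A. and Homem-de-Mello, T. (2000). On the rate of convergence of optimal
solutions of Monte Carlo approximations of stochastic programs. \emph{SIAM J.
Optim.} 11, 70--86.

\bibitem[Sverdrup-Thygeson(1981)]{Sverdrup1981}
Sverdrup-Thygeson, H. (1981). Strong law of large numbers for measures of central
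tendency and dispersion of random variables in compact metric spaces. \emph{Ann.
Statist.} 9, 141--145.

\bibitem[Ziezold(1977)]{Ziezold1977}
Ziezold, H. (1977). On expected figures and a strong law of large numbers for
random elements in quasi-metric spaces. In \emph{Transactions of the Seventh
Prague Conference on Information Theory, Statistical Decision Functions, Random
Processes}, Vol. A, 591--602. Reidel, Dordrecht.

\end{thebibliography}
\end{document}
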